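\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{\Large Prescribed Breakpoints and Independent Parameters of
One-Dimensional ReLU Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
Plonka, Riebe and Kolomoitsev showed that, under conditions on the widths, a
one-dimensional ReLU network with a source channel and up to three hidden
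layers admits as many arbitrarily prescribed breakpoints as its normalized
hidden layers have real parameters. We give a short proof of this theorem,
under a slightly weaker hypothesis, that needs no conversion of network
parameters into spline coefficients. The key observation is that each
breakpoint is erased by at most one choice of signs in the last hidden layer.
Separately, we prove the independence of the normalized real parameters for
all depths and widths.
\end{abstract}

\section{Introduction}

We study ReLU neural networks (ReLU NN) with one input, one output and $L-1$
hidden layers of widths $n_1,\dots,n_{L-1}\ge1$. With $\sigma(s):=\max\{s,0\}$
acting componentwise, such a network computes
\begin{align}
\mathbf F_1(t)&=t\mathbf A^{(1)}+\mathbf b^{(1)},\nonumber\\
\mathbf F_\ell(t)&=\mathbf A^{(\ell)}\sigma(\mathbf F_{\ell-1}(t))
   +t\mathbf c^{(\ell)}+\mathbf b^{(\ell)},\qquad \ell=2,\dots,L,\label{model}
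\end{align}
where $n_0=n_L=1$, $\mathbf A^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$ and
$\mathbf b^{(\ell)},\mathbf c^{(\ell)}\in\R^{n_\ell}$. The terms
$t\mathbf c^{(\ell)}$ form the \emph{source channel} of \cite{DDFHP}. Following
\cite{PRK}, we write $\Y_{n_1,\dots,n_{L-1}}$ for the set of all outputs
$f=\mathbf F_L$.

Every output is a continuous piecewise linear (CPL) spline. For a CPL spline $f$
we denote the jump of its slope at $x$ by
\[
[f](x):=f'(x+)-f'(x-),
\]
and we call $x$ an \emph{active breakpoint} if $[f](x)\ne0$. The largest
possible number of breakpoints of a conventional network was determined by Chen
\cite{Chen} and by Serra, Tjandraatmadja and Ramalingam \cite{STR}, using
sawtooth functions. It grows exponentially with the depth, so these breakpoints
cannot all be placed freely. Daubechies et al.\ \cite{DDFHP} showed that a
network can represent every CPL spline whose number of breakpoints is at most a
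fixed fraction of the number of parameters.

An exact count must take the rule $\sigma(ds)=d\sigma(s)$, $d>0$, into account.
We call \eqref{model} \emph{normalized} if $\mathbf A^{(1)}=(1,\dots,1)^T$ and
$\mathbf c^{(\ell)}\in\{-1,0,1\}^{n_\ell}$ for $2\le\ell\le L-1$. Besides these
sign parameters, a normalized network has
\begin{equation}\label{K}
K:=n_1+\sum_{\ell=2}^{L-1}(n_{\ell-1}+1)n_\ell
\end{equation}
real parameters in its hidden layers, and $P:=K+n_{L-1}+2$ in total. The real
parameters are \emph{independent} if fixing any one of them to a constant makes
the set of outputs strictly smaller. For networks without a source channel,
related questions on identifiability and functional dimension are treated in
\cite{PL,RK,GLMW,GLR}. Grillo and Mont\'ufar \cite{GM} determine the functional
dimension whenever the input and all hidden layers have width at least two.

Plonka, Riebe and Kolomoitsev \cite[Theorems 3.9, 3.14 and 4.4]{PRK} proved that
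any $K$ distinct points are active breakpoints of a single network if $L=2$, if
$L=3$ and $n_2\ge2$, or if $L=4$, $n_2\ge2$ and
\begin{equation}\label{old}
n_3\ge\log_2\big(n_1(n_2+1)+n_2\big).
\end{equation}
They first derive formulas for all spline coefficients of a network. They then
express these coefficients through the breakpoints, evaluate the third layer at
the earlier breakpoints, and choose its signs by repeated halving, with a
separate treatment of vanishing values.

Our aim is a simpler proof of this theorem. The construction is that of
\cite{PRK}: the interlacing of the points, the alternating second layer, and the
use of sign changes and generic output weights. What we replace is the proof
that it works. We follow only the signs of the jumps, so the conversion formulas
and the evaluations drop out. The halving procedure and its case distinctions
give way to the identity $\sigma(s)-\sigma(-s)=s$, which shows that each
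breakpoint rules out at most one sign vector. The underlying fact that two
oppositely oriented units retain all breakpoints is already used in \cite{Chen}.

Section~\ref{sec:one} contains the one lemma that the proof requires. We treat
two hidden layers in Section~\ref{sec:two} and three hidden layers in
Section~\ref{sec:three}, which completes the proof. Section~\ref{sec:indep} is a
supplement. It establishes the independence of the parameters, stated for
$L=3,4$ in \cite[Theorems 3.18 and 4.8]{PRK}, for every architecture.

\section{Shallow ReLU NN with prescribed zeros}\label{sec:one}

With one hidden layer, $\sum_{k=1}^n\sigma(t-x_k)\in\Y_n$ has any $n$ given
distinct points $x_k$ as active breakpoints. Further layers create breakpoints
at the zeros of their inputs. Indeed, for a CPL spline $g$, the definition of
$\sigma$ gives
\begin{equation}\label{rule}
[\sigma(g)](x)=
\begin{cases}
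[g](x)&\text{if } g(x)>0,\\
0&\text{if } g(x)<0,\\
|g'(x)|&\text{if $g(x)=0$ and $g$ is affine near $x$},
\end{cases}
\end{equation}
and
\begin{equation}\label{flip}
\sigma(g)-\sigma(-g)=g.
\end{equation}
We therefore need shallow networks with given zeros. The slope recursion below
also appears in \cite[Lemma 3.10]{PRK}.

\begin{lemma}\label{zigzag}
For $y_0<z_1<y_1<\dots<z_n<y_n$ there is a spline
\[
Z(t)=t-y_0+\sum_{k=1}^n a_k\,\sigma(t-z_k),\qquad (-1)^ka_k>0,
\]
that vanishes exactly at $y_0,\dots,y_n$ and changes sign at each of these
points. In particular, $Z(z_k)$ has the sign $(-1)^{k-1}$.
\end{lemma}

\begin{proof}
Put $\mu_0:=1$ and $\mu_k:=\mu_{k-1}(z_k-y_{k-1})/(z_k-y_k)$, so that the lines
$\mu_{k-1}(t-y_{k-1})$ and $\mu_k(t-y_k)$ meet at $t=z_k$. Let
$Z(t):=\mu_k(t-y_k)$ between $z_k$ and $z_{k+1}$, where $z_0:=-\infty$ and
$z_{n+1}:=\infty$. The slopes $\mu_k$ alternate in sign, so
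$a_k=\mu_k-\mu_{k-1}$ has the sign $(-1)^k$.
\end{proof}

We call $Z$ the \emph{zigzag} with corners $z_k$ and zeros $y_k$.

\section{ReLU NN with two hidden layers}\label{sec:two}

Let $X\subset\R$ consist of $K=n_1n_2+n_1+n_2$ points. Counting from the left,
denote every $(n_2+1)$-th point by $x_1<\dots<x_{n_1}$. These points cut $\R$
into $n_1+1$ open intervals, numbered $\nu=0,\dots,n_1$. Interval $\nu$ contains
$n_2$ points of $X$, which we label $x_{1,\nu},\dots,x_{n_2,\nu}$ in any order.
Let $g_j$ be the zigzag with corners $x_1,\dots,x_{n_1}$ and zeros
$x_{j,0},\dots,x_{j,n_1}$. As second hidden layer we take
\begin{equation}\label{units}
u_j:=\sigma\big((-1)^{j-1}g_j\big),\qquad j=1,\dots,n_2.
\end{equation}

\begin{theorem}\label{two}
Let $n_1\ge1$ and $n_2\ge2$. For all $b,c\in\R$ and all nonzero
$w_1,\dots,w_{n_2}$ of alternating sign, every point of $X$ is an active
breakpoint of
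\[
f(t)=ct+b+\sum_{j=1}^{n_2}w_ju_j(t)\in\Y_{n_1,n_2}.
\]
\end{theorem}

\begin{proof}
All $g_i$ are affine near $x_{j,\nu}$, and only $g_j$ vanishes at this point.
By \eqref{rule},
\begin{equation}\label{jump2}
[f](x_{j,\nu})=w_j\,|g_j'(x_{j,\nu})|\ne0.
\end{equation}
At $x_k$, the function $(-1)^{j-1}g_j$ is negative if $j+k$ is odd, and it is
positive with a negative jump if $j+k$ is even. Hence
\begin{equation}\label{jump1}
[f](x_k)=-\sum_{j:\ j+k\text{ even}}w_j\,\big|[g_j](x_k)\big|\ne0,
\end{equation}
because the sum is nonempty for $n_2\ge2$ and its terms have the same sign.
\end{proof}

\begin{remark}
The function $f$ has no other breakpoints, and to the left of $X$ it equals
$ct+b+\sum_{j\text{ even}}w_j(x_{j,0}-t)$. Inserting the slopes from
Lemma~\ref{zigzag} into \eqref{jump2} and \eqref{jump1} thus also gives the
explicit representation in \cite[Theorem 3.14]{PRK}.
\end{remark}

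\begin{example}
For $n_1=1$, $n_2=2$ and $X=\{1,\dots,5\}$ we may take
$g_1(t)=t-1-3\sigma(t-3)$ and $g_2(t)=t-2-\frac32\sigma(t-3)$. The jumps of
$u_1-u_2$ at $1,\dots,5$ are $1,-1,-3,2,-\frac12$.
\end{example}

\section{ReLU NN with three or more hidden layers}

\subsection{Three hidden layer ReLU NN with prescribed breakpoints}
\label{sec:three}

The coefficients of a zigzag alternate, and this is all that Theorem~\ref{two}
asks of the weights. We can therefore build a third layer from zigzags as well.
Since $n_2\ge2$, the hypothesis of the next theorem follows from \eqref{old}.

\begin{theorem}\label{three}
Let $n_1\ge1$, $n_2\ge2$ and $2^{n_3}\ge n_1(n_2+1)+2$. For any
$K=n_1n_2+n_2n_3+n_1+n_2+n_3$ distinct real points there is a function
$f\in\Y_{n_1,n_2,n_3}$ that has all of them as active breakpoints.
\end{theorem}

\begin{proof}
1. Label the first $(n_2+1)(n_3+1)$ points, from left to right, as
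\[
y_{1,0},\dots,y_{n_3,0},\ z_1,\ y_{1,1},\dots,y_{n_3,1},\ z_2,\ \dots,\
y_{1,n_2},\dots,y_{n_3,n_2},\ z_{n_2+1}.
\]
Let $X$ consist of all given points other than the $y_{r,j}$. Then
$|X|=n_1n_2+n_1+n_2$, and we form the units \eqref{units} for $X$ with
$x_{j,0}=z_j$ and $x_1=z_{n_2+1}$.

On $(-\infty,x_1]$ we have $g_j(t)=t-z_j$, so by \eqref{flip} the unit $u_j$
differs there from $\sigma(t-z_j)$ by an affine function. Let $a_{r,j}$ be the
coefficients of the zigzag $Z_r$ with corners $z_1,\dots,z_{n_2}$ and zeros
$y_{r,0},\dots,y_{r,n_2}$. For suitable $b_r,c_r\in\R$, the function
\[
h_r(t):=c_rt+b_r+\sum_{j=1}^{n_2}a_{r,j}u_j(t),\qquad r=1,\dots,n_3,
\]
then agrees with $Z_r$ on $(-\infty,x_1]$. By Theorem~\ref{two},
$[h_r](x)\ne0$ for all $r$ and all $x\in X$.

2. Say that $\eps\in\{-1,1\}^{n_3}$ \emph{erases} $x\in X$ if
$[\sigma(\eps_rh_r)](x)=0$ for all $r$. By \eqref{flip},
\[
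[\sigma(h_r)](x)-[\sigma(-h_r)](x)=[h_r](x)\ne0,
\]
so for each $r$ at most one sign gives a zero jump. Thus each $x\in X$ is erased
by at most one vector $\eps$.

At each of $z_1,\dots,z_{n_2+1}$, all $h_r$ have the same nonzero sign. A
nonconstant $\eps$ makes some $\eps_rh_r$ positive there, so by \eqref{rule} it
erases none of these points. There remain $n_1(n_2+1)-1$ points of $X$, fewer
than the $2^{n_3}-2$ nonconstant vectors. Hence some $\eps$ erases no point.

3. With this $\eps$, take $v_r:=\sigma(\eps_rh_r)$ as third hidden layer. Every
point of $X$ is an active breakpoint of some $v_r$, and $y_{r,j}$ is an active
breakpoint of $v_r$ by \eqref{rule}. At each given point, the jump of
$f:=\sum_{r=1}^{n_3}\lambda^rv_r$ is therefore a nonzero polynomial in
$\lambda$. Any $\lambda$ outside the finitely many roots of these polynomials
proves the theorem.
\end{proof}

\begin{remark}
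1. If \eqref{old} holds with equality, as for $(n_1,n_2,n_3)=(2,2,3)$, then
halving the set $X$ a total of $n_3$ times may by itself leave one point
uncovered. Step~2 includes this case.

2. The bound on $2^{n_3}$ may be replaced by $n_3\ge n_2+2$, whatever $n_1$ is.
In this case $1,h_1,\dots,h_{n_3}$ are linearly dependent, so
$\sum_r\beta_r\eps_rh_r$ is a nonnegative constant for some signs $\eps_r$ and
some $\beta_r\ge0$, not all zero. Suppose that $\eps$ erases $x\in X$. Then each
$\sigma(\eps_rh_r)$ is affine near $x$, nonnegative, and zero at $x$ by
\eqref{rule}. Hence all $\eps_rh_r\le0$ near $x$. This forces $h_r=0$ near $x$
whenever $\beta_r>0$, contradicting $[h_r](x)\ne0$.
\end{remark}

\subsection{Independent parameters in the ReLU model of arbitrary depth}
\label{sec:indep}

We now allow any number $m:=L-1\ge1$ of hidden layers and any widths. As usual
in algebraic geometry, we count degrees of freedom by transcendence degree. For
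a CPL spline $f$, let $\F(f)$ be the subfield of $\R$ generated by the values
$f(q)$, $q\in\Q$. It contains the slope and intercept of every affine piece of
$f$, and hence every active breakpoint and its jump.

The next proof reads off weights from jumps, in the spirit of \cite{PL,RK}. In
each layer one unit is oriented against the others, as in \cite{STR}.

\begin{lemma}\label{field}
For every $\gamma\in\R$ there is an $f\in\Y_{n_1,\dots,n_m}$ such that $\F(f)$
contains $P$ numbers that are algebraically independent over $\Q(\gamma)$.
\end{lemma}

\begin{proof}
1. We construct a network with units
\[
u^{(\ell)}_1:=\sigma(-g^{(\ell)}_1),\qquad
u^{(\ell)}_j:=\sigma(g^{(\ell)}_j),\quad 2\le j\le n_\ell,
\]
and points $z^{(\ell)}_1<\dots<z^{(\ell)}_{n_\ell}$ in
$J_\ell:=(-\infty,z^{(\ell-1)}_1)$, where $J_1:=\R$, such that
$g^{(\ell)}_j(t)=t-z^{(\ell)}_j$ on $J_\ell$. For $\ell=1$ the points are
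arbitrary and this equation defines $g^{(1)}_j$.

For $\ell\ge2$, the points $z^{(\ell-1)}_k$ cut $J_{\ell-1}$ into open
intervals, numbered $\nu=0,\dots,n_{\ell-1}$ from the left. Choose points
$x^{(\ell)}_{j,\nu}$, $j=1,\dots,n_\ell$, in interval $\nu$, requiring only that
$z^{(\ell)}_j:=x^{(\ell)}_{j,0}$ increases strictly with $j$. For each $j$, let
$\mu^{(\ell)}_{j,\nu}$ and $a^{(\ell)}_{j,k}$ be the slopes and coefficients of
the zigzag with corners $z^{(\ell-1)}_k$ and zeros $x^{(\ell)}_{j,\nu}$, and put
\begin{equation}\label{deep}
g^{(\ell)}_j(t):=\mu^{(\ell)}_{j,1}\big(t-x^{(\ell)}_{j,1}\big)
+\sum_{k=1}^{n_{\ell-1}}a^{(\ell)}_{j,k}\,u^{(\ell-1)}_k(t).
\end{equation}
By \eqref{flip}, applied to the term $k=1$, this function agrees with the zigzag
on $J_{\ell-1}$. In particular, it equals $t-z^{(\ell)}_j$ on $J_\ell$.
Altogether we have chosen $K$ points, ranging over an open subset of $\R^K$.

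2. We claim that on a nonempty open set of these choices,
\begin{equation}\label{negative}
g^{(i)}_r\big(x^{(\ell)}_{j,\nu}\big)<0
\qquad\text{for } 2\le\ell<i\le m,\ \nu\ge1\text{ and all }j,r.
\end{equation}
By continuity, one such choice suffices. For all $\nu\ge1$, take
$x=x^{(\ell)}_{j,\nu}$ independent of $j$. Then all units of layer $\ell$ vanish
at $x$. Suppose that $i>\ell$ and $u^{(i-1)}_k(x)=0$ for all $k\ge2$. Since
$x>x^{(i)}_{r,1}$ and both $\mu^{(i)}_{r,1}$ and $a^{(i)}_{r,1}$ are negative,
\eqref{deep} gives $g^{(i)}_r(x)<0$ for all $r$. Hence $u^{(i)}_r(x)=0$ for
$r\ge2$, and the claim follows by induction on $i$.

As $\Q(\gamma)$ is countable, tuples that are algebraically independent over it
are dense. So we can choose $K$ points satisfying \eqref{negative} and numbers
$w_1,\dots,w_{n_m},b,c$ such that all $P$ numbers are algebraically independent
over $\Q(\gamma)$. In particular, they are distinct and nonzero. We show that
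they lie in $\F(f)$ for $f(t):=ct+b+\sum_jw_ju^{(m)}_j(t)$.

3. Let $\ell\ge2$ and $\nu\ge1$. In layer $\ell$, only $u^{(\ell)}_j$ has a jump
at $x^{(\ell)}_{j,\nu}$, namely $|\mu^{(\ell)}_{j,\nu}|$. Near this point,
\eqref{negative} shows that in every later layer $u^{(i)}_1=-g^{(i)}_1$ and all
other units vanish. Therefore
\begin{equation}\label{path}
[f]\big(x^{(\ell)}_{j,\nu}\big)=\kappa\,\mu^{(\ell)}_{j,\nu},
\end{equation}
where $\kappa\ne0$ is, up to sign, the product of one output weight and one
coefficient $a^{(i)}_{1,k}$ from each layer $i$ with $\ell<i\le m$.

We now descend through the layers. Since $[f](z^{(m)}_j)=w_j\ne0$, the field
$\F(f)$ contains all $w_j$ and $z^{(m)}_j$. It contains $b$ and $c$ too, because
$f(t)=ct+b+w_1(z^{(m)}_1-t)$ for $t<z^{(m)}_1$. Suppose that, for some
$\ell\ge2$, it contains all $z^{(\ell)}_j$ and all $a^{(i)}_{r,k}$ with
$i>\ell$. By \eqref{path} it contains $x^{(\ell)}_{j,\nu}$ and
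$\mu^{(\ell)}_{j,\nu}$ for $\nu\ge1$, while $x^{(\ell)}_{j,0}=z^{(\ell)}_j$ and
$\mu^{(\ell)}_{j,0}=1$. So all affine pieces of the zigzags of layer $\ell$ have
slope and intercept in $\F(f)$. Their jumps $a^{(\ell)}_{j,k}$ and corners
$z^{(\ell-1)}_k$ then lie in $\F(f)$ as well, which completes the induction.
\end{proof}

\begin{theorem}\label{indep}
Let $m\ge1$ and $n_1,\dots,n_m\ge1$. Every $f\in\Y_{n_1,\dots,n_m}$ has a
normalized representation. Fixing one of its $P$ real parameters to a constant,
or one of its sign parameters to zero, leaves a proper subset of
$\Y_{n_1,\dots,n_m}$.
\end{theorem}

\begin{proof}
1. By \eqref{flip}, each unit of the first layer is a multiple of some
$\sigma(t-x)$ plus an affine function, which can be absorbed into
$\mathbf c^{(2)}$ and $\mathbf b^{(2)}$. In the other hidden layers, divide the
input of each unit with $c^{(\ell)}_j\ne0$ by $|c^{(\ell)}_j|$ and multiply its
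outgoing weights by the same number. The result is normalized.

2. Given $\gamma\in\R$, take $f$ from Lemma~\ref{field}, and let
$\theta_1,\dots,\theta_P$ be the real parameters of any normalized
representation of $f$. Since $\sigma(s)\in\{0,s\}$, we have
$\F(f)\subseteq\Q(\theta_1,\dots,\theta_P)$. Thus
$\Q(\gamma,\theta_1,\dots,\theta_P)$ has transcendence degree $P$ over
$\Q(\gamma)$, and no $\theta_i$ lies in $\Q(\gamma)$. In particular, no
$\theta_i$ equals $\gamma$. If a sign parameter $c^{(\ell)}_j$ were zero,
rescaling that unit would give a normalized representation of $f$ with
$b^{(\ell)}_j\in\{-1,0,1\}\subset\Q(\gamma)$, which we have just excluded.
\end{proof}

\begin{remark}
We make no claim about fixing a sign parameter to $\pm1$. The source channel
matters in Theorem~\ref{indep}: for conventional networks of width one, the
functional dimension stays bounded as the depth grows
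\cite[Theorem 9.1]{GLMW}.
\end{remark}

\end{document}
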